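# ODD CYCLES AND THE MAXIMAL ANGLE BETWEEN POSITIVE SEMIDEFINITE AND NONNEGATIVE MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a graph $G$ with at least one edge, let $\gamma(G)$ be the maximal angle between a positive semidefinite matrix and a symmetric nonnegative matrix whose nonzero entries lie on the edges of $G$. It is shown that if $G$ has a homomorphism to the cycle $C_g$ of odd length $g$, then
$$\gamma(G)\le \frac{3\pi}{4}+\frac12\arcsin\frac{\sec(\pi/g)-1}{g},$$
with equality exactly when $g\equiv1\pmod 4$ and $G$ contains $C_g$. For $g=5$ the bound is the maximal angle between the $5\times5$ positive semidefinite and nonnegative cones. It is also shown that $\gamma(G)=\frac{3\pi}{4}$ if and only if $G$ has no cycle of length $1$ modulo $4$. The two results are combined to determine $\gamma(G)$ for every cactus.

**Key words.** Maximal angle, Positive semidefinite matrices, Nonnegative matrices, Square energy, Graph homomorphism, Majorization.

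**AMS subject classifications.** 15B48, 15A42, 05C50.

## 1. Introduction

Hiriart-Urruty and Seeger [8] conjectured that two copositive matrices never form an angle larger than $\frac{3\pi}{4}$. Goldberg and Shaked-Monderer [6] refuted this by studying the maximal angle $\gamma_n$ between a positive semidefinite and a symmetric nonnegative matrix of order $n$. They proved that $\gamma_n\to\pi$, although $\gamma_n=\frac{3\pi}{4}$ for $2\le n\le4$. Zhang [14] then proved that
$$\gamma_5=\arccos\Big(-\frac{1+1/\sqrt5}{2}\Big)\approx0.7575\pi,$$
a value attained by the adjacency matrix of the 5-cycle.

The first extremal matrix to exceed $\frac{3\pi}{4}$ is thus a very sparse one, which suggests prescribing the zero pattern instead of the order. Let $\gamma(G)$ denote the maximal angle when the nonnegative matrix is supported on the edges of a graph $G$, the positive semidefinite matrix being unrestricted. Then $\gamma(K_n)=\gamma_n$. For which graphs is $\frac{3\pi}{4}$ the right answer? And does the 5-cycle remain extremal when its five vertices are replaced by five sets of arbitrary sizes, with arbitrary weights between consecutive sets?

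We answer both questions. For odd $g\ge3$, put
$$\kappa_g=\frac{\sec(\pi/g)-1}{g},\qquad \theta_g=\frac{3\pi}{4}+\frac12\arcsin\kappa_g ,$$
so that $\theta_5=\gamma_5$. Call $G$ *$C_g$-colorable* if it has a homomorphism to $C_g$. All graphs $G$ for which $\gamma(G)$ is mentioned are assumed to have an edge.

- If $G$ is $C_g$-colorable, then $\gamma(G)\le\theta_g$. Equality holds exactly when $g\equiv1\pmod4$ and $G$ contains $C_g$ (Theorem 3.3). In particular, $\gamma(G)=\gamma_5$ for every $C_5$-colorable graph that contains a 5-cycle, whatever its order.
- $\gamma(G)=\frac{3\pi}{4}$ if and only if $G$ has no cycle of length $1$ modulo $4$ (Theorem 4.4). This contains the result of [6] for $n\le4$.

The closest earlier work concerns the *square energies* $s^+$ and $s^-$, the sums of the squares of the positive and of the negative eigenvalues. Ando and Lin [2] bounded their ratio by means of the chromatic number. This was strengthened by Guo and Spiro [7], using homomorphisms to edge-transitive graphs, and by Coutinho, Spier and Zhang [3], using the vector chromatic number. For a $C_g$-colorable graph both strengthenings give
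$$\frac{|s^+-s^-|}{s^++s^-}\le\frac{\sec(\pi/g)-1}{\sec(\pi/g)+1}.\tag{1.1}$$
Theorem 3.3 replaces the denominator on the right by $g$, for arbitrary real weights, and this is best possible. For $g=3$ it is the Ando–Lin bound. For every odd $g\ge5$ it is stronger than (1.1), and its order is $g^{-3}$ instead of $g^{-2}$.

Ning and Zeng [12], settling a conjecture from [1], showed that for a unicyclic graph with an odd cycle the sign of $s^+-s^-$ is determined by the length of that cycle modulo $4$. Theorem 4.4 extends this to all positively weighted nonbipartite graphs whose odd cycles have the same length modulo $4$. As in [12], we start from an integral formula of Coulson type. The new steps are two bounds on its integrand, one by a majorization inequality and one by the inertia of principal submatrices.

Section 2 fixes the notation and collects the results we quote. Section 3 treats $C_g$-colorable graphs, and Section 4 characterizes the graphs with $\gamma(G)=\frac{3\pi}{4}$. Section 5 combines the two theorems block by block. Section 6 contains concluding remarks.

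## 2. Preliminaries

Let $\mathcal S_n$ be the space of real symmetric $n\times n$ matrices, with $\langle A,B\rangle=\operatorname{Tr}(AB)$, and let $\mathcal P_n$ be the positive semidefinite cone. The Frobenius norm is written $\|\cdot\|$. The principal submatrix of $A$ on an index set $S$ is $A[S]$, and $A-v$ is obtained by deleting row and column $v$. The *signature* $\operatorname{sig}A$ is the number of positive eigenvalues minus the number of negative ones.

Graphs are finite and simple. The *graph of* $A=(a_{uv})$ has an edge $uv$ for each nonzero off-diagonal entry. We say that $A$ is *supported on* $G$ if $a_{uv}=0$ whenever $uv$ is not an edge of $G$. In particular, the diagonal of such a matrix is zero. Let $\mathcal N(G)$ be the cone of nonnegative matrices in $\mathcal S_n$ supported on $G$, and define
$$\angle(A,\mathcal P_n)=\max_{0\ne P\in\mathcal P_n}\arccos\frac{\langle A,P\rangle}{\|A\|\|P\|},\qquad \gamma(G)=\max_{0\neq N\in\mathcal N(G)}\angle(N,\mathcal P_n).$$

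**Proposition 2.1** (Proposition 2.1 in [6]). *If $A\in\mathcal S_n\setminus\mathcal P_n$, then $\cos\angle(A,\mathcal P_n)=-\sqrt{s^-(A)}/\|A\|$.*

Since $\|A\|^2=s^+(A)+s^-(A)$, this can be written as
$$\angle(A,\mathcal P_n)=\frac{3\pi}{4}+\frac12\arcsin\delta(A),\qquad\text{where }\ \delta(A)=\frac{s^-(A)-s^+(A)}{\|A\|^2}.\tag{2.1}$$
A single edge has $\delta=0$, so $\gamma(G)\ge\frac{3\pi}{4}$ for every $G$.

**Example 2.2.** The square energies of cycles are known [1]. Let $g$ be odd, let $A_g$ be the adjacency matrix of $C_g$, and put $\varepsilon_g=(-1)^{(g-1)/2}$. The positive eigenvalues of $A_g$ are $2\cos(2\pi j/g)$ for $|j|\le m=\lfloor g/4\rfloor$. Hence
$$s^+(A_g)=2(2m+1)+\frac{2\sin\big((2m+1)2\pi/g\big)}{\sin(2\pi/g)}=g-\varepsilon_g\big(\sec(\pi/g)-1\big).$$
As $\|A_g\|^2=2g$, we get $\delta(A_g)=\varepsilon_g\kappa_g$. So $\angle(A_g,\mathcal P_g)=\theta_g$ when $g\equiv1\pmod4$.

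For $A\in\mathcal S_n$ with eigenvalues $\lambda_1,\dots,\lambda_n$, define
$$\Phi(A)=\sum_{j=1}^n\arctan\lambda_j .$$
If $X,Y\in\mathcal S_n$ and $X$ is positive definite, then $\det(X+iY)=\det X\,\det(I+iX^{-1/2}YX^{-1/2})\neq0$. Therefore
$$\Phi(X^{-1/2}YX^{-1/2})\ \text{ is an argument of }\det(X+iY),\text{ continuous in }(X,Y).\tag{2.2}$$

**Lemma 2.3** (see [12] for graphs). *If $A\in\mathcal S_n$ and $\operatorname{Tr}A=0$, then*
$$s^-(A)-s^+(A)=\frac4\pi\int_0^\infty\Phi(tA)\,\frac{dt}{t^3}.$$

*Proof.* Integration by parts gives $\int_0^\infty(tx-\arctan tx)\,t^{-3}dt=\frac\pi4x|x|$ for real $x$. Sum this over the eigenvalues. ∎

Write $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ for the singular values of $X$. We use the following standard facts; see [9, Chapter 3].

**(M1)** (Horn) For $n\times n$ matrices, $\prod_{j\le m}\sigma_j(XY)\le\prod_{j\le m}\sigma_j(X)\sigma_j(Y)$, with equality for $m=n$.

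**(M2)** (Weyl) The sum of the $m$ largest moduli of eigenvalues of $X$ is at most $\sum_{j\le m}\sigma_j(X)$.

**(M3)** Let $x,y$ be nonincreasing real vectors with $\sum_{j\le m}x_j\le\sum_{j\le m}y_j$ for all $m$. Then $\sum f(x_j)\le\sum f(y_j)$ for every increasing convex $f$, and for every convex $f$ if $\sum x_j=\sum y_j$. If $f$ is increasing and strictly convex, equality forces $x=y$.

**(M4)** If $V^*V=I$, then $\sigma_j(V^*XV)\le\sigma_j(X)$.

We also quote a lemma of Gao, Li, Ma and Xie.

**Lemma 2.4** (Lemma 7 in [5]). *Let $G$ be 3-connected, and let $H$ be a connected subgraph such that $G-V(H)$ contains an even cycle. Then $G-V(H)$ contains an even cycle $D$ that has at most one chord and for which $G-V(D)$ is connected.*

## 3. The maximal angle for $C_g$-colorable graphs

For $s\ge0$, let $\rho(s)\in[0,1)$ be the solution of
$$\frac{\rho}{1-\rho^2}=s .$$
The function $\rho$ is increasing, and $\rho(s)=s+O(s^3)$ as $s\to0$. The following inequality is the main tool of this section.

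**Lemma 3.1.** *Let $T$ be a complex $n\times n$ matrix with $\sigma_1(T)<1$, and order its eigenvalues so that $|\tau_1|\ge\dots\ge|\tau_n|$. Put $Z=(I-TT^*)^{-1}$ and $B=Z^{1/2}TZ^{1/2}$. Then*
$$\prod_{j\le m}|\tau_j|\le\prod_{j\le m}\rho(\sigma_j(B))\qquad(1\le m\le n).$$

*Proof.* First let $m=n$. We may assume that $T$ is nonsingular. Put $t_j=\sigma_j(T)$. Since $(Z^{1/2}T)(Z^{1/2}T)^*=Z-I$, we have
$$\sigma_j(Z^{1/2}T)=\frac{t_j}{\sqrt{1-t_j^2}},\qquad \sigma_j(Z^{1/2})=\frac1{\sqrt{1-t_j^2}} .$$
By (M1), the vectors $x_j=\log\sigma_j(B)$ and $y_j=\log\frac{t_j}{1-t_j^2}$ satisfy the hypothesis of (M3) and have equal sums.

The function $\psi(u)=\log\rho(e^u)$ is concave, because it is the inverse of the increasing convex function $v\mapsto v-\log(1-e^{2v})$ on $v<0$. Applying (M3) to $-\psi$ gives
$$\sum_j\log\rho(\sigma_j(B))=\sum_j\psi(x_j)\ge\sum_j\psi(y_j)=\sum_j\log t_j=\log|\det T| ,$$
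as required.

Now let $m<n$. Schur triangularization of $T^*$ gives an $n\times m$ matrix $J$ with $J^*J=I$ and $T^*J=JT_1^*$, where $T_1$ has eigenvalues $\tau_1,\dots,\tau_m$. Then $J^*TJ=T_1$ and $J^*TT^*J=T_1T_1^*$. Define $Z_1$ and $B_1$ from $T_1$ as in the statement. Then $J^*Z^{-1}J=Z_1^{-1}$, so the matrix $V=Z^{-1/2}JZ_1^{1/2}$ satisfies
$$V^*V=I,\qquad V^*BV=Z_1^{1/2}J^*TJZ_1^{1/2}=B_1 .$$
By the first case and (M4),
$$|\det T_1|\le\prod_{j\le m}\rho(\sigma_j(B_1))\le\prod_{j\le m}\rho(\sigma_j(B)).\qquad∎$$

Fix an odd $g\ge3$ and a $C_g$-colorable graph $G$. Thus there is a map $c:V(G)\to\mathbb Z_g$ with $c(v)-c(u)=\pm1$ for every edge $uv$. For $A\in\mathcal S_n$ supported on $G$, let $B$ be the matrix with $b_{uv}=a_{uv}$ if $c(v)=c(u)+1$, and $b_{uv}=0$ otherwise. We call $B$ the *forward part* of $A$. With $\omega=e^{2\pi i/g}$ and $\Omega=\operatorname{diag}(\omega^{c(u)})$, we have
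$$A=B+B^T,\qquad\|A\|^2=2\|B\|^2,\qquad\Omega^{-1}B\Omega=\omega B,\qquad \Omega^{-1}B^T\Omega=\omega^{-1}B^T.\tag{3.1}$$
Put $h_g(s)=2\arctan\big(\rho(s)^g\big)$.

**Proposition 3.2.** *With this notation,*
$$|\Phi(A)|\le\frac1g\sum_{j=1}^nh_g(\sigma_j(B)).$$
*Moreover, $\Phi(sA_g)=\varepsilon_gh_g(s)$ for $s\ge0$.*

*Proof.* We factor $I+iA$ by means of a matrix equation studied by Ferrante and Levy [4]. Consider the matrices $Z\in\mathcal S_n$ that commute with $\Omega$ and satisfy $I\preceq Z\preceq I+BB^T$. They form a nonempty compact convex set, which by (3.1) is mapped into itself by $Z\mapsto I+BZ^{-1}B^T$. Brouwer's theorem gives a solution of
$$Z=I+BZ^{-1}B^T$$
in this set. Put $T=Z^{-1/2}BZ^{-1/2}$. Then $TT^T=I-Z^{-1}$, so Lemma 3.1 applies to $T$, $Z$ and $B$. Also $\Omega^{-1}T\Omega=\omega T$.

For $0\le r\le1$, let $X_r=I-r^2TT^T$ and $Y_r=r(T+T^T)$. Then $X_r$ is positive definite, and
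$$X_r+iY_r=(I+irT)(I+irT^T).$$
By (2.2), both $\Phi(X_r^{-1/2}Y_rX_r^{-1/2})$ and $2\sum_j\arg(1+ir\tau_j)$ are continuous arguments of $\det(X_r+iY_r)$, where $\arg$ is the principal value. Both vanish at $r=0$, so they coincide. Since $X_1^{-1/2}Y_1X_1^{-1/2}=A$, we obtain
$$\Phi(A)=2\operatorname{Im}\sum_{l\ge1}\frac{(-1)^{l-1}i^l}{l}\operatorname{Tr}T^l .$$
The traces are real, so only odd $l$ contribute. As $T$ is similar to $\omega T$, only multiples of $g$ contribute. Writing $l=gm$ with $m$ odd, we find
$$\Phi(A)=\frac{2\varepsilon_g}{g}\sum_j\operatorname{Re}\arctan(\tau_j^g).\tag{3.2}$$

For $|\zeta|<1$ we have $\operatorname{Re}\arctan\zeta=\frac12\arctan\frac{2\operatorname{Re}\zeta}{1-|\zeta|^2}$, whose modulus is at most $\arctan|\zeta|$. Hence
$$|\Phi(A)|\le\frac2g\sum_j\arctan|\tau_j|^g .$$
The function $u\mapsto\arctan e^{gu}$ is increasing and convex for $u\le0$, since its derivative is $g/(2\cosh gu)$. Apply (M3) to the logarithms of the inequalities in Lemma 3.1, using only the indices with $\tau_j\ne0$. This gives
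$$\sum_j\arctan|\tau_j|^g\le\sum_j\arctan\rho(\sigma_j(B))^g ,$$
which proves the inequality.

If $A=sA_g$, then $B=s\Pi$ for a cyclic permutation matrix $\Pi$. We may take $Z=(1-\rho(s)^2)^{-1}I$, so that $T=\rho(s)\Pi$. Now (3.2) gives $\Phi(sA_g)=\varepsilon_gh_g(s)$. ∎

By Lemma 2.3, Example 2.2 and the last assertion,
$$\frac4\pi\int_0^\infty h_g(ts)\,\frac{dt}{t^3}=2g\kappa_gs^2\qquad(s\ge0).\tag{3.3}$$

**Theorem 3.3.** *Let $g\ge3$ be odd, and let $G$ be $C_g$-colorable.*

1. *Every $A\in\mathcal S_n$ supported on $G$ satisfies $|s^+(A)-s^-(A)|\le\kappa_g\|A\|^2$. Consequently $\gamma(G)\le\theta_g$.*
2. *A nonzero $N\in\mathcal N(G)$ satisfies $\angle(N,\mathcal P_n)=\theta_g$ if and only if $g\equiv1\pmod4$ and the nonzero eigenvalues of $N$ can be divided into lists, each a positive multiple of the spectrum of $C_g$.*
3. *$\gamma(G)=\theta_g$ if and only if $g\equiv1\pmod4$ and $G$ contains $C_g$.*

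*Proof.* Write $\sigma_j=\sigma_j(B)$. Apply Proposition 3.2 to $tA$ and integrate. By Lemma 2.3 and (3.3),
$$|s^+(A)-s^-(A)|\le2\kappa_g\sum_j\sigma_j^2=\kappa_g\|A\|^2 .$$
Together with (2.1), this proves Part 1.

Suppose that $\angle(N,\mathcal P_n)=\theta_g$, and let $B$ be the forward part of $N$. Equality in the integral and continuity give
$$\Phi(tN)=\frac1g\sum_jh_g(t\sigma_j)\qquad(t>0).$$
By (3.1), a product of factors $B$ and $B^T$ has trace zero unless the numbers of the two kinds of factors are congruent modulo $g$. Hence $\operatorname{Tr}N^l=0$ for odd $l<g$, and $\operatorname{Tr}N^g=2\operatorname{Tr}B^g$. Comparing the coefficients of $t^g$, we get
$$\varepsilon_g\operatorname{Tr}B^g=\sum_j\sigma_j^g>0 .\tag{3.4}$$
Since $B$ is nonnegative, $\varepsilon_g=1$.

Let $\beta_j$ be the eigenvalues of $B$, in order of decreasing modulus. By (M2) and (M3), $\sum|\beta_j|^g\le\sum\sigma_j^g$, with equality only if $|\beta_j|=\sigma_j$ for all $j$. So (3.4) forces $|\beta_j|=\sigma_j$ and $\beta_j^g\ge0$ for all $j$. In particular $\sum|\beta_j|^2=\|B\|^2$, so $B$ is normal.

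Since $B$ is similar to $\omega B$, its nonzero eigenvalues fall into lists $s,s\omega,\dots,s\omega^{g-1}$ with $s>0$. Each such list contributes $s$ times the spectrum of $C_g$ to $N=B+B^T$. The converse in Part 2 follows from Example 2.2.

Finally, (3.4) shows that $G$ has a closed walk of length $g$ along which $c$ increases by $1$ at each step. This walk is a cycle. The converse in Part 3 again follows from Example 2.2. ∎

**Remark 3.4.** When $g\equiv3\pmod4$, the constant $\theta_g$ is not attained, but it cannot be lowered. The eigenvalues of a Kronecker product are the products of the eigenvalues, so $\delta(A_g\otimes M)=-\delta(A_g)\delta(M)=\kappa_g\delta(M)$. The graph of $A_g\otimes M$ is $C_g$-colorable, and by [6] there are symmetric nonnegative matrices $M$ with $\delta(M)$ arbitrarily close to $1$. Thus for every odd $g$, the supremum of $\gamma(G)$ over all $C_g$-colorable graphs is $\theta_g$.

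**Example 3.5.** The Petersen graph has eigenvalues $3,1,-2$, with multiplicities $1,5,4$. So $\delta=\frac1{15}$, which exceeds $\kappa_5=(\sqrt5-2)/5\approx0.047$. Hence $C_g$-colorability cannot be weakened to the absence of odd cycles shorter than $g$. In this example Theorem 3.3 detects that there is no homomorphism to $C_5$, whereas (1.1), whose right side is about $0.106$, does not.

**Example 3.6.** By the dual form of a theorem of Lovász, Thomassen, Wu and Zhang [10], every planar graph of girth at least $6k$ is $C_{2k+1}$-colorable. Such a graph therefore has $\gamma(G)\le\theta_{2k+1}=\frac{3\pi}{4}+O(k^{-3})$. The cycles of length $1$ modulo $4$ show that the exponent is best possible.

Theorem 3.3 also yields a sharp trace inequality.

**Corollary 3.7.** *Let $g\ge3$ be odd, and let $Q_j\in\mathcal P_d$ for $j\in\mathbb Z_g$. Then*
$$\sum_j\operatorname{Tr}(Q_jQ_{j+1})\le\frac{1+\kappa_g}{4}\,\Big\|\sum_jQ_j\Big\|^2 .$$
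*No smaller constant is valid for all $d$.*

*Proof.* The block matrix $P=(Q_j^{1/2}Q_l^{1/2})_{j,l}$ is positive semidefinite, and $\|P\|=\|\sum Q_j\|$. Let $A$ agree with $-P$ in the blocks with $l=j\pm1$ and be zero elsewhere. Then $\|A\|^2=2\sum\operatorname{Tr}(Q_jQ_{j+1})$. By Proposition 2.1 and Theorem 3.3,
$$\|A\|^2=-\langle A,P\rangle\le\sqrt{(1+\kappa_g)/2}\;\|A\|\|P\| ,$$
which is the inequality.

For sharpness, write the negative definite part of $\varepsilon_gA_g$ as the Gram matrix of vectors $p_j$, and take $Q_j=p_jp_j^T$. This Gram matrix is circulant and has squared norm $g(1+\kappa_g)$. Its inner product with $\varepsilon_gA_g$ is $-g(1+\kappa_g)$, so $|p_j^Tp_{j+1}|=(1+\kappa_g)/2$. Equality follows. ∎

## 4. The graphs with maximal angle $3\pi/4$

We first bound $\Phi$ in terms of inertia. The empty matrix is given signature $0$ and $\Phi=0$.

**Lemma 4.1.** *For every $A\in\mathcal S_n$, we have $\Phi(A)\le\frac\pi2\max_S\operatorname{sig}A[S]$.*

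*Proof.* For $D=\operatorname{diag}(d_1,\dots,d_n)$ with all $d_v>0$, let $\varphi(D)=\Phi(D^{-1/2}AD^{-1/2})$. By (2.2), this is a continuous argument of $\det(D+iA)$.

As a function of one variable $d_v$, the determinant has the form $\alpha d_v+\beta$ and does not vanish. The derivative of its argument is $\operatorname{Im}(\alpha\bar\beta)/|\alpha d_v+\beta|^2$, which has constant sign. So $\varphi$ is monotone in each variable separately.

Let $0<\eta<1<K$. The maximum of $\varphi$ on the box $[\eta,K]^n$ is attained at a vertex, where $d_v=\eta$ on some set $S$ and $d_v=K$ elsewhere. This maximum is at least $\varphi(I)=\Phi(A)$. Letting $K\to\infty$ gives
$$\Phi(A)\le\max_S\Phi(\eta^{-1}A[S]).$$
Now let $\eta\to0$. ∎

To control the signature we need to allow weights of both signs. Give each edge $uv$ of the graph of $A$ the *label* $\ell(uv)=\operatorname{sgn}a_{uv}=\pm1\in\mathbb Z_4$. The label of a path or cycle is the sum of the labels of its edges, so it has the parity of the length. For a nonnegative matrix, it is the length modulo $4$.

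Congruence by a nonsingular diagonal matrix does not change the label of any cycle. Indeed, a change of sign at one vertex adds $2$ to the labels of either two or none of its edges.

The next proof adapts the way in which Lemma 2.4 is used in [5].

**Lemma 4.2.** *Let $G$ be a 3-connected graph with edge labels $\pm1$, in which every odd cycle has label $3$. Then no even cycle is vertex-disjoint from an odd cycle, and $G$ does not have three pairwise vertex-disjoint odd cycles.*

*Proof.* Suppose that an odd cycle $C$ is disjoint from some even cycle. By Lemma 2.4, it is disjoint from an even cycle $D$ with at most one chord such that $G-V(D)$ is connected. Color the vertices of $D$ alternately black and white. A *link* is a path from $C$ to $D$ with no inner vertex on either cycle.

Take two disjoint links, and let $P$ and $Q$ be the two arcs of $D$ between their ends. These arcs have the same parity, while the two corresponding arcs of $C$ have opposite parities. So one arc of $C$, together with the links, completes both $P$ and $Q$ to odd cycles. Hence $\ell(P)=\ell(Q)$ and $\ell(D)=2\ell(P)$. Thus $\ell(D)=0$ if the two ends on $D$ have the same color, and $\ell(D)=2$ otherwise.

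By Menger's theorem there are three disjoint links $L_1,L_2,L_3$. Two of them end in the same color, so $\ell(D)=0$. It follows that any two disjoint links end in the same color. Say $L_1,L_2,L_3$ end in white vertices.

Then $D$ has at least three black vertices. One of them, $b$, is not on a chord, and so has a neighbor outside $D$. Follow a path from $b$ through $G-V(D)$ until it first meets $C\cup L_1\cup L_2\cup L_3$. If it meets some $L_j$, continue along $L_j$ to $C$. The result is a link ending in $b$ and disjoint from two of the $L_j$, a contradiction.

Now suppose that $C_1,C_2,C_3$ are disjoint odd cycles. There are three disjoint paths from $C_1$ to $C_2\cup C_3$ with no inner vertex on these cycles. Two of them end on the same cycle, say $C_2$. With an arc of $C_2$ and a suitable arc of $C_1$, they form an even cycle disjoint from $C_3$. This contradicts the first part. ∎

For adjacency matrices, the next proposition is the basic case of a bound on the signature proposed by Ma, Yang and Li [11]; see also [13]. It is only a tool here. We prove it in full because Lemma 4.1 has to be applied with arbitrary weights.

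**Proposition 4.3.** *If $A\in\mathcal S_n$ has nonpositive diagonal and its graph has no cycle of label $1$, then $\operatorname{sig}A\le0$.*

*Proof.* Let $A$ be a counterexample of least order, and let $G$ be its graph. Raising the diagonal entries to zero does not lower any eigenvalue, so we may assume that the diagonal is zero.

*Step 1: the inertia.* Every proper principal submatrix has signature at most $0$. The matrix $A$ is nonsingular, since a null vector with nonzero coordinate $v$ would make $A$ congruent to $(A-v)\oplus0$. By interlacing, $\operatorname{sig}A=1$. So $n=2k+1$, and $A$ has $k+1$ positive and $k$ negative eigenvalues. Again by interlacing, each $A-v$ has $k$ positive and $k$ negative eigenvalues, and is nonsingular.

*Step 2: every degree is at least 3.* A vertex of degree $0$ would make $A$ singular. A vertex whose only neighbor is $u$ would make $A-u$ singular.

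Suppose that $x$ has exactly two neighbors $u,v$. After a diagonal congruence, $a_{xu}=1$ and $a_{xv}=-1$, so the path $uxv$ has label $0$. The quadratic form of $A$ is $2\xi_x(\xi_u-\xi_v)+q(\xi)$, where $q$ is the form of $A-x$. Let $q'$ be obtained from $q$ by substituting $\xi_v$ for $\xi_u$. Then $q-q'$ is a multiple of $\xi_u-\xi_v$, and can be absorbed by a change of the variable $\xi_x$. Therefore
$$\operatorname{sig}A=\operatorname{sig}q'.\tag{4.1}$$

In the matrix $A'$ of $q'$, the vertices $u,v$ are merged into one vertex $w$, with $a'_{wy}=a_{uy}+a_{vy}$ and $a'_{ww}=2a_{uv}$. We have $a_{uv}\le0$, since otherwise the triangle $xuv$ would have label $1$. Each edge $wy$ has the same label as one of the edges $uy$, $vy$ of $G$. So each cycle in the graph of $A'$ gives a cycle of $G$ with the same label, after inserting $uxv$ if necessary. Hence $A'$ is a smaller counterexample, which is impossible.

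*Step 3: $G$ is 3-connected.* Otherwise the vertices can be partitioned into $X$, $\{u,v\}$ and $Y$, with $X,Y$ nonempty and no edge between them. By Step 2, $|X|,|Y|\ge2$. As $n$ is odd, we may take $|X|$ even and $|Y|$ odd.

By Step 1 and interlacing, $A[X]\oplus A[Y]$ either is nonsingular with signature $-1$, or has nullity $1$ and signature $0$. Both summands have nonpositive signature. In either case, parity shows that $A[X]$ is nonsingular with signature $0$.

Let $E$ be the submatrix with rows $X$ and columns $u,v$, and put $S=-E^TA[X]^{-1}E$. The Schur complement $A'$ of $A[X]$ in $A$ is obtained from $A[Y\cup\{u,v\}]$ by adding $S$ to the block indexed by $u,v$. It has signature $1$. Moreover $\operatorname{sgn}S_{uu}=\operatorname{sig}A[X\cup\{u\}]\le0$, and likewise $S_{vv}\le0$.

The matrix $S$ is not negative semidefinite, since otherwise $A[Y\cup\{u,v\}]\succeq A'$ would have positive signature. Choose $z$ with $z^TSz>0$. Necessarily $S_{uv}z_uz_v>0$, so after a diagonal congruence of $A$ we may assume that $z=(1,1)^T$.

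Form a matrix $A''$ from $A[X\cup\{u,v\}]$ by setting the $uv$ entry to zero and adding a vertex $x$ whose only nonzero entries are $a''_{xu}=1$ and $a''_{xv}=-1$. The computation that gave (4.1) shows that
$$\operatorname{sig}A''=\operatorname{sig}A[X]+\operatorname{sgn}(z^TSz)=1 .$$
The order of $A''$ is $|X|+3<n$, so its graph has a cycle of label $1$. This cycle must pass through $x$. Hence $G$ contains a $u$–$v$ path $P$ of label $1$ whose inner vertices lie in $X$.

Now $A'$ has nonpositive diagonal, and the only off-diagonal entry in which it differs from $A$ is $a'_{uv}=a_{uv}+S_{uv}$, where $S_{uv}>0$. If $a'_{uv}<0$, then $uv$ is an edge of $G$ with the same label. If $a'_{uv}>0$, then $uv$ can be replaced by $P$ in any cycle. So the graph of $A'$ has no cycle of label $1$, and $A'$ is a smaller counterexample.

*Step 4: the determinant.* Each nonzero term in the expansion of $\det A$ corresponds to a spanning subgraph of $G$ whose components are single edges and cycles. Since $n$ is odd, the number of odd cycles among these components is odd. By Lemma 4.2 there is exactly one, and all other components are single edges.

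Let the cycle have length $2j+1$ and $r$ negative edges. Its label is $2j+1-2r\equiv3\pmod4$, so $j-r$ is odd. There are $k-j$ single edges, so the term has sign $(-1)^{r+k-j}=(-1)^{k+1}$. But Step 1 shows that $\det A$ is nonzero with sign $(-1)^k$. This is a contradiction. ∎

**Theorem 4.4.** *A graph $G$ satisfies $\gamma(G)=\frac{3\pi}{4}$ if and only if it has no cycle of length $1$ modulo $4$. Moreover, the following hold for every nonzero $N\in\mathcal N(G)$.*

1. *If $G$ has no cycle of length $1$ modulo $4$, then $s^-(N)\le s^+(N)$, that is, $\angle(N,\mathcal P_n)\le\frac{3\pi}{4}$.*
2. *If $G$ has no cycle of length $3$ modulo $4$, then $s^-(N)\ge s^+(N)$, that is, $\angle(N,\mathcal P_n)\ge\frac{3\pi}{4}$.*

*In both parts, equality holds if and only if the graph of $N$ is bipartite.*

*Proof.* Let $A=N$ in Part 1 and $A=-N$ in Part 2. The graph of $A$ has no cycle of label $1$. By Proposition 4.3, every principal submatrix of $tA$ has nonpositive signature for $t>0$. Lemma 4.1 gives
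$$\Phi(tA)\le0\qquad(t>0),\tag{4.2}$$
and Lemma 2.3 gives $s^-(A)\le s^+(A)$.

Equality holds if and only if $\Phi(tN)$ vanishes identically. In that case its Taylor series shows that $\operatorname{Tr}N^l=0$ for all odd $l$. As $N$ is nonnegative, its graph is then bipartite. Conversely, if the graph is bipartite, the spectrum is symmetric about $0$ and equality holds.

Part 1 gives $\gamma(G)=\frac{3\pi}{4}$ when there is no cycle of length $1$ modulo $4$. If $G$ has such a cycle, of length $g$, then $\gamma(G)\ge\theta_g>\frac{3\pi}{4}$ by Example 2.2. ∎

## 5. Combining the two theorems

Proposition 3.2 and inequality (4.2) bound the integrand in Lemma 2.3 for each value of $t$. This allows them to be used together on different blocks of one graph. Put $\Phi^*(A)=\max_S\Phi(A[S])$.

**Lemma 5.1.** *Let $A=A'+A''$, where $A'$ and $A''$ are symmetric with zero diagonal and vanish outside $V'\times V'$ and $V''\times V''$, respectively. If $|V'\cap V''|\le1$, then $\Phi^*(A)\le\Phi^*(A')+\Phi^*(A'')$.*

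*Proof.* The hypothesis passes to principal submatrices, so it suffices to bound $\Phi(A)$. If $V'$ and $V''$ are disjoint, then $\Phi(A)=\Phi(A')+\Phi(A'')$.

Let $V'\cap V''=\{v\}$. Write $M'=A'-v$, let $a'$ be the column of $v$ in $A'$ with its diagonal entry removed, and put $\zeta'=a'^T(I+iM')^{-1}a'$. Then $\operatorname{Re}\zeta'=a'^T(I+M'^2)^{-1}a'\ge0$. Define $M''$, $a''$ and $\zeta''$ in the same way. Take Schur complements, and use (2.2) while scaling the columns $a',a''$ up from zero. This gives
$$\Phi(A')=\Phi(M')+\arg(1+\zeta'),\qquad \Phi(A)=\Phi(M')+\Phi(M'')+\arg(1+\zeta'+\zeta''),$$
and the analogous formula for $A''$.

Let $x'=\max\{\operatorname{Im}\zeta',0\}/(1+\operatorname{Re}\zeta')$, and define $x''$ similarly. Then
$$\arg(1+\zeta'+\zeta'')\le\arctan(x'+x'')\le\arctan x'+\arctan x'' .$$
Finally, $\Phi(M')+\arctan x'=\max\{\Phi(M'),\Phi(A')\}\le\Phi^*(A')$, and likewise for $A''$. ∎

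**Theorem 5.2.** *Let $g\ge3$ be odd. Suppose that each block of $G$ either is $C_g$-colorable or has no cycle of length $1$ modulo $4$. Then $\gamma(G)\le\theta_g$, with equality if $g\equiv1\pmod4$ and $G$ contains $C_g$.*

*Proof.* Let $N\in\mathcal N(G)$, and let $N_H$ be its part on a block $H$. The blocks can be ordered so that each meets the union of the earlier ones in at most one vertex. So Lemma 5.1 gives
$$\Phi(tN)\le\sum_H\Phi^*(tN_H).$$
If $H$ has no cycle of length $1$ modulo $4$, then $\Phi^*(tN_H)\le0$ by (4.2). Otherwise $H$ is $C_g$-colorable. Let $B_H$ be the forward part of $N_H$. Proposition 3.2, applied to the principal submatrices of $tN_H$, and (M4) give
$$\Phi^*(tN_H)\le\frac1g\sum_jh_g\big(t\sigma_j(B_H)\big).$$
Integrating with Lemma 2.3 and (3.3), we obtain
$$s^-(N)-s^+(N)\le\kappa_g\sum_H\|N_H\|^2=\kappa_g\|N\|^2 .$$
The statement about equality follows from Example 2.2. ∎

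A *cactus* is a connected graph in which every block is an edge or a cycle.

**Corollary 5.3.** *Let $G$ be a cactus. If $G$ has no cycle of length $1$ modulo $4$, then $\gamma(G)=\frac{3\pi}{4}$. Otherwise $\gamma(G)=\theta_g$, where $g$ is the least length of such a cycle.*

*Proof.* The first case is Theorem 4.4. In the second case Theorem 5.2 applies, because every odd cycle of length at least $g$ is $C_g$-colorable. ∎

## 6. Concluding remarks

The change in behavior between orders $4$ and $5$ found in [6] has a combinatorial explanation. An angle above $\frac{3\pi}{4}$ requires a cycle of length $1$ modulo $4$ in the graph of the nonnegative matrix, and five vertices are the fewest that can carry one. The value $\gamma_5$ computed in [14] is also the maximum over all $C_5$-colorable patterns of all orders. This complements the theorem of [14] and does not contain it, since $K_5$ is not $C_5$-colorable.

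We have not determined $\gamma(G)$ for general graphs, and Example 3.5 shows that it does not depend only on the shortest cycle of length $1$ modulo $4$. Two questions suggest themselves. Is $\gamma(G)\le\gamma_5$ for every planar graph? Does the estimate $\gamma(G)=\frac{3\pi}{4}+O(k^{-3})$ of Example 3.6 hold for all graphs of girth at least $k$?
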